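# A Short Proof of the Regret–Switching Trade-off in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Bandit Learning in Matching Markets with Switching Cost*. With $K$ arms, horizon $T$ and preference gap $\Delta$, the theorem gives player-optimal stable regret $O(K\log T/\Delta^2)$ with $K\log T$ switches and $O(\sqrt{KT\log T/\Delta^2})$ with $K\log\log T$ switches. It also gives $\alpha$-fraction regret $O((K\log T)^{1/3}T^{2/3})$ with $2K$ switches. The existing proof imports an approximation guarantee that rests on a forest construction, an extension to $\epsilon$-stable matchings and a robustness theorem. We replace this chain by one counting inequality, taken at the moment a player is rejected. The only result our analysis quotes is the subgaussian tail bound. The count also identifies exactly how many copies of each arm the approximation oracle needs.

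## 1 Introduction

In many two-sided markets, participants discover their preferences by being matched. Bandit models of this process compare each player's reward with its reward in the player-optimal stable matching (Liu et al., 2020; Kong & Li, 2023). Because changing partners can be expensive, Anonymous (n.d.), called *the source* below, also limits the number of switches. Its main result, Theorem 4.1, gives three regret bounds for an algorithm named SCAM.

The source's proof uses seven lemmas and a separate regret decomposition for each bound. It also relies on two outside results about matchings: the optimality theorem of Gale & Shapley (1962), and the approximation guarantee of Lin et al. (2024). The latter contains the main combinatorial difficulty.

We prove all three bounds for the same algorithm, including both facts about matchings, from three short lemmas.

- **One inequality analyzes the oracle.** The oracle runs Gale–Shapley on $d$ copies of every arm. Suppose a player is rejected by the last copy of its stable partner. Let $b_k$ count the players rejected so far by copy $k$ of their own stable partners, and let $b_0=N$ be the number of players. We show that
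$$b_k\ge 1+b_{k+1}+\dots+b_d .$$
Hence $N\ge2^d$, and no such rejection occurs when $2^d>N$.
- **One stopping bound serves all three cases.** Once the confidence intervals separate, the whole run-up to the final matching is within a constant factor of the exploration time. We never solve for the number of phases, and no additive $N^2$ or $NK$ term remains.

The source's Theorem 5.1, on tours for general switching costs, is a separate result and is not treated here.

## 2 Related Work

The growing time grids come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Bounding a grid point through its predecessor is standard there and is also used in the source. Simchi-Levi & Xu (2023) relate the number of phases to a switching budget.

In matching markets, SCAM takes its indexing, monitoring rounds and stopping test from Kong & Li (2023). They also show that Gale–Shapley uses only the first $N$ entries of each list. Our concentration step is the usual one, and our treatment of a successful test adapts the first-rejection argument of Gale & Shapley (1962).

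The closest work to our counting argument is Lin et al. (2024), who designed the oracle and gave the only earlier analysis of it that we know. They organize conflicts in the final matching into a directed forest and show that an unsatisfied player forces exponential growth. This doubling idea is theirs. Our contribution is to count during the run, comparing the noisy lists directly with the true stable matching. Table 1 shows what this removes.

**Table 1:** Ingredients of the two proofs.

| Step | The source, with Lin et al. (2024) | This paper |
|---|---|---|
| Gale–Shapley after a successful test | Source Lemmas C.2, C.3, C.5 and the optimality theorem | Lemmas A.1 and B.1 |
| End of exploration | Source Lemmas C.4, C.6, C.7 | One argument for both grids |
| Oracle with exact utilities | Forest argument (Lin et al., Theorem 3) | Lemma A.2 |
| Oracle and $\epsilon$-stability | Lin et al., Theorem 5 | Not needed |
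| Transfer to true utilities | Lin et al., Theorem 6 | Not needed |

## 3 Preliminaries

There are players $i\in[N]$ and arms $j\in[K]$, with $N\le K$ and $K\ge2$. Player $i$ has unknown, distinct values $\mu_{i,j}\in(0,1]$, and each arm has a strict ranking of the players.

In a round, each player proposes to an arm or stays idle, and each arm accepts its favorite proposer. An accepted pair $(i,j)$ yields an independent $1$-subgaussian reward $X_i(t)$ with mean $\mu_{i,j}$. Unmatched players receive $0$. Players can see which arms are matched.

A matching is *stable* if no player and arm prefer each other to their partners. Let $m^*$ be the player-optimal stable matching, put $\mu_i^*=\mu_{i,m_i^*}$, and define
$$Reg_i(T)=T\mu_i^*-\mathbb E\sum_{t=1}^T X_i(t).$$
Inside this expectation we may replace each reward by its conditional mean, so every round contributes at most $1$.

The switching cost $C_i(T)$ charges player $i$ one unit whenever it leaves an arm. Splitting that unit between leaving and joining changes the total by at most one.

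We assume $T\ge16$ and $T\ge K\log T$, since otherwise all the regret bounds below exceed $T$.

By *Gale–Shapley* we mean the following process on given preference lists. In each round, every player proposes to the first entry of its list that has not rejected it. Each entry *holds* its favorite proposer and rejects the others.

## 4 Unit Switching Cost

SCAM takes a grid $u_1\le\dots\le u_M\le T$. Put $u_0=1$ and $n_l=\lfloor u_l/K\rfloor$. When every pair has $n$ exploration samples, write $\hat\mu_{i,j}$ for their average and
$$r=r(n)=\sqrt{6\log T/n}$$
for the confidence radius.

**Algorithm 1** (SCAM, from the source).

1. *Indexing.* For $N$ rounds, the players without an index propose to arm $1$. The player accepted in round $x$ takes index $x$ and withdraws.
2. *Exploration.* For $l=1,\dots,M$, skipping any phase with $n_l=n_{l-1}$:
   - The player with index $x$ visits arms $x+1,\dots,x+K$ modulo $K$, for $n_l-n_{l-1}$ consecutive rounds each. There are no collisions, so every pair now has $n=n_l$ samples.
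   - Each player lists the arms by decreasing $\hat\mu_{i,j}$. It is *ready* if each of its first $N$ estimates exceeds the next one, when there is one, by more than $2r$.
   - For one monitoring round, ready players stay on their arms and the others withdraw. If all players are matched, the test *passes* and exploration ends.
3. *Commitment.* If a test passed, the players run Gale–Shapley on their lists for all remaining rounds. Otherwise they follow the oracle.

**The oracle** (Lin et al., 2024). Replace each arm $j$ by copies $(j,1),\dots,(j,d)$, all with the ranking of $j$. Player $i$ lists the copies by decreasing score
$$\hat\mu_{i,j}-2r(k-1),$$
with any fixed rule for ties. Run Gale–Shapley offline, then draw one $k\in[d]$ uniformly. A player held by $(j,k)$ takes arm $j$ for all remaining rounds, and the other players stay idle.

The grid has three instantiations.

- *Geometric:* $u_l=\varphi(u_{l-1})$ with $\varphi(u)=T^{1/M}u$.
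- *Minimax:* $u_l=\varphi(u_{l-1})$ with $\varphi(u)=a\sqrt u$ and $a=T^{1/(2-2^{1-M})}$, so that $u_l=a^{2-2^{1-l}}$.
- *Single-phase:* $M=1$ and $u_1=T_0:=T^{2/3}(K\log T)^{1/3}$.

The first two have $u_M=T$.

### 4.1 Theoretical Analysis

**Definition 1** (Minimum preference gap). $\Delta$ is the least difference between a player's $k$-th and $(k+1)$-th largest values, over all players and all $k\le\min\{N,K-1\}$.

**Definition 2** ($\alpha$-fraction regret). $Reg_i^\alpha(T)=\alpha T\mu_i^*-\mathbb E\sum_{t=1}^TX_i(t)$.

**Theorem 4.1.** *Let $H=97K\log T/\Delta^2$. For every $M\ge1$ and every player $i$, Algorithm 1 satisfies $C_i(T)\le K(M+1)$ on every run, and the following hold.*

*(a) On the geometric grid,*
$$Reg_i(T)\le 7\,T^{1/M}H+2 .$$
*In particular, $K\log T$ switches suffice for regret $O(K\log T/\Delta^2)$.*

*(b) On the minimax grid,*
$$Reg_i(T)\le 7\,T^{1/(2-2^{1-M})}\sqrt H+2 .$$
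*In particular, $K\log_2\log_2T$ switches suffice for regret $O(\sqrt{KT\log T/\Delta^2})$.*

*(c) On the single-phase grid, with $d=\lceil\log_2(N+1)\rceil$ and $\alpha=1/d$, there are at most $2K$ switches and*
$$Reg_i^\alpha(T)\le14\,(K\log T)^{1/3}T^{2/3}+2 .$$

**Remark 4.1** (Budgets). The source's regret bounds for a budget $S$ are the case $M=q(S,K)=\lfloor(S-1)/(K-1)\rfloor$. Our switch count, which includes indexing, monitoring and Gale–Shapley, is then at most $4S$. If a platform performs those three tasks, the same regret bounds hold with at most $S$ switches (Appendix A.3).

**Remark 4.2** (The value of $\alpha$). The source's Theorem 4.1 leaves $\alpha$ to its oracle, for which it states $\alpha=1/d$ with $d=\lceil\log_2N\rceil$. Lin et al. use that number of copies in their Theorem 6, but $\lfloor\log_2N\rfloor+2$ in their Theorem 5. Our $d$ equals the source's unless $N$ is a power of two. In that case the source's value must be corrected: whenever $2^d\le N$, the algorithm can have linear $(1/d)$-fraction regret (Appendix A.4). Our $d$ is therefore the least possible for this oracle.

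**Remark 4.3** (Rounding). We round cumulative sample sizes. The source rounds each phase separately, which can make every phase empty when $M$ is very large. Its rounding loses at most $M$ samples per pair, so our proof covers it with $H+KM$ in place of $H$. This has the same order for $M=O(\log T)$.

## 5 Conclusion

The analysis of SCAM needs stability in only one form: a player who displaces another from its stable partner must prefer its own stable partner. With correctly ordered lists, this rules out a first displacement. With noisy lists and copied arms, it makes the number of players required double with every copy. Concentration and one step of the grid recursion then give the three regret bounds.

## References

Anonymous. Bandit learning in matching markets with switching cost. Manuscript under double-blind review, n.d.

David Gale and Lloyd S. Shapley. College admissions and the stability of marriage. *The American Mathematical Monthly*, 69(1):9–15, 1962.

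Zijun Gao, Yanjun Han, Zhimei Ren, and Zhengqing Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

Fang Kong and Shuai Li. Player-optimal stable regret for bandit learning in matching markets. In *SODA*, 2023.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Shiyun Lin, Simon Mauras, Nadav Merlis, and Vianney Perchet. Stable matching with ties: Approximation ratios and learning. arXiv:2411.03270, 2024. Also in *NeurIPS*, 2025.

Lydia T. Liu, Horia Mania, and Michael I. Jordan. Competing bandits in matching markets. In *AISTATS*, 2020.

Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.

David Simchi-Levi and Yunzong Xu. Phase transitions in bandits with switching constraints. *Management Science*, 69(12):7182–7201, 2023.

## A Proof

Draw the exploration rewards of every pair in advance. Let $\mathcal E$ be the event that $|\hat\mu_{i,j}-\mu_{i,j}|\le r(n)$ for all pairs and all sample sizes $n\le T/K$. The tail bound in Appendix B gives
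$$\mathbb P(\neg\mathcal E)\le NK\cdot\frac TK\cdot 2T^{-3}\le\frac2T .$$
So $\neg\mathcal E$ contributes at most $2$ to either regret, and it remains to bound the regret on $\mathcal E$.

### A.1 Proof of Theorem 4.1(a) and (b)

Both bounds say that $Reg_i(T)\le7\varphi(H)+2$. If $H>T$, this is trivial because $T=\varphi(u_{M-1})\le\varphi(H)$.

Otherwise take the first $l$ with $u_l\ge H$, so that $u_l=\varphi(u_{l-1})\le\varphi(H)$. Then $n_l>96\log T/\Delta^2$, which means $4r(n_l)<\Delta$. At this sample size, the estimate of each of a player's true top $N$ arms exceeds that of every worse arm by at least $\Delta-2r>2r$. Hence the test passes by phase $l$, and Lemma A.1 bounds the regret on $\mathcal E$ by $7u_l\le7\varphi(H)$. ∎

**Lemma A.1.** *On $\mathcal E$, if the test passes in phase $l$, every player $i$ has mean reward at least $\mu_i^*$ in every round after time $7u_l$.*

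*Proof.* Each of the first $N$ arms on a list has an estimate more than $2r$ above all later ones, so it is truly better than all of them. By Lemma B.1(i), no other entries are used. Therefore:

$(*)$ A player held by arm $j$ was rejected in an earlier round by every arm it truly prefers to $j$.

Suppose some player $i$ is rejected by $m_i^*$, and consider the first round in which this happens. The player $h$ held by $m_i^*$ truly prefers $m_h^*$, by Lemma B.1(ii). By $(*)$, $h$ was rejected by $m_h^*$ earlier, a contradiction. So no player $i$ is rejected by $m_i^*$, and $(*)$ shows that its final arm has value at least $\mu_i^*$.

To count rounds, put $n=n_l$. A ready player has $N$ estimates in $[-r,1+r]$ spaced more than $2r$ apart, so $N\le2+1/(2r)\le3\sqrt n$. Indexing, exploration, monitoring and Gale–Shapley therefore take at most
$$N+Kn+n+N^2\le2Kn+10n\le7Kn\le7u_l$$
rounds. ∎

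### A.2 Proof of Theorem 4.1(c)

If the test passes, Lemma A.1 bounds the regret on $\mathcal E$ by $7T_0$.

Otherwise the oracle takes over by time $N+T_0+1\le7T_0$. It selects the level of player $i$'s copy with probability $1/d$. By Lemma A.2, the player then has expected reward at least $\mu_i^*/d-2r$ per round. Since $T_0\ge K$, we have $n=\lfloor T_0/K\rfloor\ge T_0/(2K)$, and so
$$r\le\sqrt{12K\log T/T_0}=\sqrt{12}\,T_0/T .$$
Thus $Reg_i^\alpha(T)\le7T_0+2rT+2\le14T_0+2$. ∎

**Lemma A.2.** *On $\mathcal E$, if $2^d>N$, every player $i$ ends the oracle's Gale–Shapley run on a copy of an arm $j$ with $\mu_{i,j}\ge\mu_i^*-2rd$.*

*Proof.* Suppose some player $p$ is rejected by $(m_p^*,d)$, and stop the run at the end of that round. Let $B_0=[N]$, and for $k\in[d]$ let
$$B_k=\{i:\ (m_i^*,k)\text{ has rejected }i\}.$$
Players try the copies of an arm in order, so $p$ lies in every $B_k$. No copy holds $p$, which has just been rejected.

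Let $0\le k<k'\le d$ and $i\in B_{k'}$. We claim that the player $h$ now held by $(m_i^*,k')$ lies in $B_k$. This is trivial for $k=0$. For $k\ge1$, Lemma B.1(ii) gives $\mu_{h,m_h^*}>\mu_{h,m_i^*}$, so on $\mathcal E$
$$\hat\mu_{h,m_h^*}-2r(k-1)\;>\;\hat\mu_{h,m_i^*}-2rk\;\ge\;\hat\mu_{h,m_i^*}-2r(k'-1).$$
Thus $(m_h^*,k)$ precedes $(m_i^*,k')$ on the list of $h$ and has already rejected $h$, proving the claim.

For fixed $k$, the copies $(m_i^*,k')$ with $k'>k$ and $i\in B_{k'}$ are distinct, because $m^*$ is a matching. They hold distinct members of $B_k\setminus\{p\}$. Hence
$$|B_k|\ge1+|B_{k+1}|+\dots+|B_d|\qquad(0\le k\le d).$$
Downward induction gives $|B_k|\ge2^{d-k}$. In particular $N\ge2^d$, a contradiction.

So no player $i$ moves past $(m_i^*,d)$. Its final copy, say of arm $j$, scores at least as much as $(m_i^*,d)$, and therefore $\hat\mu_{i,j}\ge\hat\mu_{i,m_i^*}-2r(d-1)$. Passing to true values loses at most another $2r$. ∎

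### A.3 Proof of the Switching Bounds and Remark 4.1

A player leaves an arm once during indexing. It leaves each arm at most once per phase, since the monitoring round only extends or ends its last visit. During Gale–Shapley it leaves only when rejected, at most $N-1$ times by Lemma B.1(i). Under the oracle it never leaves. Hence
$$C_i(T)\le KM+N\le K(M+1),$$
which is $2K$ in case (c).

For (a), take $M=\lfloor\log T\rfloor-1$. Then $\log T\le3M$, so $T^{1/M}\le e^3$. For (b), take $M=\lfloor\log_2\log_2T\rfloor-1$. Then $2^M\ge\frac14\log_2T$, so $a\le T^{1/2+2^{-M}}\le16\sqrt T$. This completes the proof of Theorem 4.1.

Now suppose a platform assigns the indices, checks the test and computes the final matching. Traverse successive tours in opposite directions. As in Simchi-Levi & Xu (2023), no switch is then spent between phases, and the total is at most $(K-1)M+1$. This is at most $S$ for $M=q(S,K)$. The sample sizes are unchanged and rounds have only been removed, so the regret proofs still apply. ∎

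### A.4 Proof of Remark 4.2

This example is not used in the proof of Theorem 4.1. Fix $d\ge1$ and $N=K\ge2^d$, and number players and arms from $0$.

For $0<i<2^d$, let $2^{v(i)}$ be the largest power of two dividing $i$, and call $f(i)=i-2^{v(i)}$ the parent of $i$. Put $v(0)=d$. Each $j<2^d$ has exactly one child with each value of $v$ in $\{0,\dots,v(j)-1\}$.

All arms share one ranking: first the players $i\ge2^d$, then the others by increasing $v$. Set $\mu_{i,i}=1$ for all $i$, and $\mu_{i,f(i)}=1-1/T$ for $0<i<2^d$. All remaining values are distinct numbers in $(0,1/T]$. Rewards are Gaussian with variance one. First choices are distinct, so $m_i^*=i$.

As $T\to\infty$ on the single-phase grid, we have $r\to0$, $r\sqrt n\to\infty$ and $\sqrt n/T\to0$. Player $1$ thus fails the test with probability tending to one. Moreover, with probability tending to $c=2^{1-2^d}$, the event $\mathcal E$ holds and
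$$0<\hat\mu_{i,f(i)}-\hat\mu_{i,i}<2r\qquad\text{for all }0<i<2^d .$$
In that case, for large $T$, the oracle's list for each such $i$ begins $(f(i),1),(i,1),(f(i),2),(i,2),\dots$.

With a common ranking, Gale–Shapley has the same outcome as letting the players choose in that order. Each $i\ge2^d$ takes $(i,1)$. By induction on $v$, each $0<i<2^d$ finds the first $v(i)$ copies of $i$ taken by its children and those of $f(i)$ taken by its siblings. It therefore takes $(f(i),v(i)+1)$. Player $0$ finds all $d$ copies of arm $0$ taken, and its mean reward after exploration is at most $1/T$ per round.

Whenever the oracle is called, player $0$ has expected reward at most $1/d$ per round. Exploration lasts $o(T)$ rounds, so
$$Reg_0^{1/d}(T)\ge\bigl(c/d-o(1)\bigr)T .\qquad∎$$

## B Technical Lemmas

**Lemma B.1.** *Run Gale–Shapley on arbitrary complete lists of the arms, or of their copies.*

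*(i) Each player is rejected at most $N-1$ times. It therefore uses only its first $N$ entries, and all players have their final partners within $N^2$ rounds.*

*(ii) If $m_i^*$, or a copy of it, has rejected $i$, then from that round on it holds some player $h$ with $\mu_{h,m_h^*}>\mu_{h,m_i^*}$.*

*Proof.* A held player proposes to the same entry again. So an entry that has rejected $i$ always holds a player it prefers to $i$.

(i) Just after a rejection of $i$, the entries that have rejected it hold distinct other players. There are thus at most $N-1$ of them. At most $N(N-1)$ rounds contain a rejection, and a round without one repeats forever.

(ii) Arm $m_i^*$ prefers $h$ to $i$, and $m_h^*\ne m_i^*$. If the inequality failed, $h$ would strictly prefer $m_i^*$ to $m_h^*$, and the pair $(h,m_i^*)$ would block $m^*$. ∎

**Tail bound** (Lattimore & Szepesvári, 2020, Corollary 5.5). *If $\hat\mu$ is the average of $n$ independent $1$-subgaussian variables with mean $\mu$, then $\mathbb P(|\hat\mu-\mu|\ge r)\le2e^{-nr^2/2}$ for every $r>0$.*
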